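\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear,round]{natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm P}}
\newcommand{\ind}[1]{\mathbb I_{[#1]}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}
\title{\Large\textbf{A Zador Theorem for the Minimax Risk\\ of Conditional Quantile Estimation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the exact asymptotics of the minimax $L_p(P_X)$ risk for estimating a bounded conditional quantile function of a $d$-dimensional covariate $X$, over a H\"older ball of smoothness $\beta>0$ and radius $L$. Let $1\le p<2+d/\beta$ and $\theta=p\beta/(2\beta+d)$. The risk, multiplied by $n^\theta$, converges to $KL^{p-2\theta}\int\sigma^{2\theta}f^{1-\theta}$. Here $f$ is the density of the absolutely continuous part of $P_X$, $\sigma^2$ is the local asymptotic variance of a sample quantile, and $K$ depends only on $p,\beta,d$. The design therefore enters as it does in Zador's theorem on optimal quantization. The error distribution is unknown, but regular at the quantile of interest. The design is arbitrary, subject to a tail condition and, for integer $\beta\ge2$, to a bound on its support. An estimator that knows the parameters of the class, but not the design, comes within any prescribed factor $1+\delta$ of the limit. The constant $K$ is the value of a Gaussian problem on a cube. We have no closed form for it, but we prove that $K\sim e/(2\pi d)$ as $d\to\infty$ for Lipschitz functions and quadratic loss.
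\end{abstract}

\section{Introduction}

Let $Y$ be a scalar response and $X$ a $d$-dimensional covariate. The effect of $X$ on the whole distribution of $Y$ is described by the conditional quantile functions
\[
q_\alpha(x)=\inf\{y:\Prob[Y\le y\,|\,X=x]\ge\alpha\},\qquad 0<\alpha<1,
\]
from which reference curves and prediction intervals are built. Their estimation goes back to \citet{KB} in the linear case. If $q_\alpha$ is only known to have H\"older smoothness $\beta$, and the design density is bounded away from zero and infinity on a cube, the best rate is $n^{-\beta/(2\beta+d)}$ \citep{Stone,Chau}.

For Lipschitz $q_\alpha$, \citet{CPS} proposed to quantize $X$ optimally and to take a sample quantile in each cell. The attraction is that the cells adjust to the design $P_X$. On the evidence of simulations, these authors report a gain over kernel and nearest-neighbor estimators when $X$ is not uniform. For regular designs, however, non-uniformity affects only the constant in front of the rate. To judge how well a method uses the design, one must know the best possible constant as a function of $P_X$.

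We determine this function. Let $R_n$ be the minimax value of $\E\int|\widehat q-q_\alpha|^p\,dP_X$ over a bounded H\"older class of smoothness $\beta$ and radius $L$, and over errors that are regular at their $\alpha$-quantile. For $1\le p<2+d/\beta$, we prove that
\begin{equation}\label{main}
\lim_{n\to\infty}n^{\theta}R_n=K_{p,\beta,d}\,L^{p-2\theta}\int_{\R^d}\sigma(x)^{2\theta}f(x)^{1-\theta}\,dx,
\qquad \theta=\frac{p\beta}{2\beta+d},
\end{equation}
where $f$ is the density of the absolutely continuous part of $P_X$ and $\sigma^2(x)$ is the asymptotic variance of a sample quantile at $x$. The design must satisfy a tail condition and, if $\beta\in\{2,3,\dots\}$, a bound on its support. It may have a singular part, and $f$ may vanish, be unbounded or be nowhere continuous. For constant $\sigma$, the integral in \eqref{main} is the one in Zador's theorem.

Exact minimax constants are known for Sobolev ellipsoids under quadratic loss \citep{Pin,Nus,EP}, and for H\"older balls under uniform loss \citep{Kor,Don,Gai}. \citet{DJ} treat classes defined by wavelet coefficients, but passing to an equivalent norm does not preserve constants. We know of no earlier formula of the type \eqref{main} for H\"older balls under integrated loss, even for mean regression with a smooth design density on an interval. Results for irregular designs determine the risk up to multiplicative constants; see \citet{KKW} for unbounded covariates, \citet{SZ} for doubling designs, and \citet{PN} for a characterization by local entropy.

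Our proof follows the plan of the proof of Zador's theorem \citep{BW,GL}: solve a homogeneous problem on a cube, put rescaled cubes together, and discard the singular part and the tails. The main difficulty is in the second step. Grids on different cubes can simply be joined. Least favorable functions cannot, because they need not match at the boundaries, and a fixed loss in the H\"older constant would spoil \eqref{main}. We show that they can be replaced by compactly supported perturbations of a single polynomial at an arbitrarily small cost.

Section~\ref{s2} recalls Zador's theorem, defines $K_{p,\beta,d}$ and gives its high-dimensional behavior for $p=2$, $\beta=1$. Section~\ref{s3} states the main theorem. Section~\ref{s4} constructs a nearly efficient estimator and bounds the efficiency of cellwise sample quantiles. Section~\ref{s5} contains final comments. The proofs are in the Appendix.

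\section{Optimal quantization and a Gaussian counterpart}\label{s2}

\subsection{Zador's theorem}

Write $P_X(dx)=f(x)\,dx+\nu(dx)$ with $\nu$ singular, and let $S_X$ be the support of $P_X$. For $r>0$, the optimal quantization error is
$V_{N,r}=\inf_{\#\Gamma\le N}\E[\min_{z\in\Gamma}|X-z|^r]$.

\begin{theorem}[\citealp{Zad,GL,LP}]\label{zador}
If $\E|X|^{r'}<\infty$ for some $r'>r$, then
$N^{r/d}V_{N,r}\to J_{r,d}\,(\int f^{d/(d+r)})^{1+r/d}$, where $J_{r,d}\in(0,\infty)$ depends only on $r$ and $d$. Moreover, $J_{2,1}=1/12$, and $J_{2,d}\sim d/(2\pi e)$ as $d\to\infty$.
\end{theorem}

Put $c_\vartheta=\vartheta^{-\vartheta}(1-\vartheta)^{\vartheta-1}$. If in addition $\int f>0$, minimizing over $N$ gives
\begin{equation}\label{legendre}
\min_N\{V_{N,r}+\lambda N\}\sim c_\vartheta J_{r,d}^{1-\vartheta}\lambda^\vartheta\int f^{1-\vartheta}
\quad\text{as }\lambda\downarrow0,\qquad \vartheta=\frac r{r+d}.
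\end{equation}

\subsection{The Gaussian problem and its constant}

Fix $\beta>0$ and $p\ge1$, and put $m=\lceil\beta\rceil-1$, $D=2\beta+d$ and $\theta=p\beta/D$. For $g\in C^m(\R^d)$, let
\[
[g]=\sup_{x\ne y}\frac{\|\nabla^mg(x)-\nabla^mg(y)\|}{|x-y|^{\beta-m}},\qquad \Sigma=\{g:[g]\le1\},
\]
where $\|\cdot\|$ is the operator norm of a multilinear form. Let $\Pi$ be the space of polynomials of degree at most $m$. A function $g\in\Sigma$ differs at $y$ from its Taylor polynomial at $x$ by at most $|y-x|^\beta$. Let $I=[0,1]^d$. Cubes have the form $z+\ell I$, and are taken half-open when they form a partition.

Suppose that one observes
\begin{equation}\label{wn}
dZ(v)=g(v)\,dv+s^{-1/2}\,dW(v),\qquad v\in I,
\end{equation}
where $dW$ is Gaussian white noise. The normalized minimax risk over a class $\mathcal G$ is
\[
r(\mathcal G,s)=s^\theta\inf_{\widehat g}\sup_{g\in\mathcal G}\E\int_I|\widehat g-g|^p .
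\]
In analogy with Zador's constant, we define
\[
K=K_{p,\beta,d}=\inf_{s>0}r(\Sigma,s).
\]

\begin{theorem}\label{local}
(i) We have $0<K<\infty$, and $r(\Sigma,s)\to K$ as $s\to\infty$.

(ii) There is $G_*\in\Sigma$, equal to zero if $\beta\notin\{2,3,\dots\}$ and to a (possibly zero) homogeneous polynomial of degree $\beta$ otherwise, with the following property. For every $\delta>0$, there are $s_0>0$, a finite set $\mathcal U\subset C_c^m((0,1)^d)$ and a prior on $\mathcal U$ such that the Bayes risk $b(s)$ in \eqref{wn} satisfies $s_0^\theta b(s_0)\ge K-\delta$, and
\begin{equation}\label{gluable}
\Big[G_*+\sum_i\ell_i^\beta\,u_i\Big(\frac{\cdot-z_i}{\ell_i}\Big)\Big]\le1+\delta
\end{equation}
for every finite family of non-overlapping cubes $z_i+\ell_iI$ and all $u_i\in\mathcal U$.
\end{theorem}

Part (i) is a simple consequence of scaling and subadditivity. Part (ii) is what allows cubes of different sizes to be put together. We have no closed form for $K$, but its high-dimensional behavior can be found in the Lipschitz case. Let $\omega_d$ be the volume of the unit ball.

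\begin{theorem}\label{highd}
Let $p=2$ and $\beta=1$, so that $\theta=2/(d+2)$. Then
\begin{equation}\label{pinsker}
K_{2,1,d}\le c_\theta\Big(\frac{\omega_d^{2/d}}{4\pi^2}\Big)^{1-\theta}\Big(\frac2{(d+1)(d+2)}\Big)^{\theta}
\end{equation}
for every $d$, and $K_{2,1,d}\sim e/(2\pi d)$ as $d\to\infty$.
\end{theorem}

The right-hand side of \eqref{pinsker} is Pinsker's constant for the larger class $\{\int_I|\nabla g|^2\le1\}$. The new part is the matching lower bound: in high dimension, bounding the gradient everywhere helps no more, to first order, than bounding it in mean square.

\section{The minimax risk for conditional quantiles}\label{s3}

Fix $\alpha\in(0,1)$, constants $L,M>0$, and a measurable function $\varphi:\R^d\to[\varphi_-,\varphi_+]$, with $0<\varphi_-\le\varphi_+<\infty$. Fix also $\kappa\ge\varphi_+^2/(2\min(\alpha,1-\alpha))$. We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$.
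\medskip

{\sc Assumption (A)} $Y=q_\alpha(X)+\varepsilon$, where (i) $[q_\alpha]\le L$ and $|q_\alpha|\le M$ on $S_X$; (ii) the conditional distribution function $F$ of $\varepsilon$ given $X$ satisfies
$|F(t|x)-\alpha-\varphi(x)t|\le\kappa t^2$ for all $t$ and $x$.
\medskip

Thus $q_\alpha$ is the conditional $\alpha$-quantile, and $\varphi$ is the conditional density of $Y$ at this quantile. No moment of $\varepsilon$ is required. We put $\sigma^2(x)=\alpha(1-\alpha)/\varphi^2(x)$. The condition on $\kappa$ ensures that (ii) allows the asymmetric Laplace density
\begin{equation}\label{laplace}
t\mapsto\varphi(x)\exp\Big(-\frac{\varphi(x)\rho_\alpha(t)}{\alpha(1-\alpha)}\Big),\qquad \rho_\alpha(t)=t(\alpha-\ind{t<0}).
\end{equation}
For fixed $P_X$ and $\varphi$, define
\[
R_n(\widehat q)=\sup_{q_\alpha,F}\E\int|\widehat q-q_\alpha|^p\,dP_X,\qquad R_n=\inf_{\widehat q}R_n(\widehat q).
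\]
The supremum is over all pairs that satisfy Assumption (A). The infimum is over all estimators, including those that use $P_X$ and $\varphi$.
\medskip

{\sc Assumption (B)} (i) $\sum_{z\in\mathbb Z^d}P_X(z+[0,1)^d)^{1-\theta}<\infty$; (ii) if $\beta\in\{2,3,\dots\}$, then $L\sup_{x\in S_X}|x|^\beta<M$.
\medskip

The condition $p<2+d/\beta$ below means that $\theta<1$. By H\"older's inequality, (B)(i) then holds if $\E|X|^{r'}<\infty$ for some $r'>d\theta/(1-\theta)$. For $p=2$ this threshold is $2\beta$.

\begin{theorem}\label{mainth}
Let $\beta>0$ and $1\le p<2+d/\beta$. Under Assumptions (A)--(B),
\[
\lim_{n\to\infty}n^\theta R_n=K_{p,\beta,d}\,L^{p-2\theta}\int_{\R^d}\sigma^{2\theta}f^{1-\theta}.
\]
\end{theorem}

Comparing with \eqref{legendre}, we find that the minimax risk is asymptotically a fixed multiple of a penalized quantization error.

\begin{corollary}
Let $p=2$ and let $\sigma$ be constant. Assume (A), (B)(ii), $\int f>0$, and $\E|X|^{r'}<\infty$ for some $r'>2\beta$. Then
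\[
\frac{R_n}{\min_N\{L^2V_{N,2\beta}+\sigma^2N/n\}}\longrightarrow\frac{K_{2,\beta,d}}{c_\theta J_{2\beta,d}^{1-\theta}},
\]
a limit that depends only on $\beta$ and $d$.
\end{corollary}

For $p>2+d/\beta$, the singular part of the design is no longer negligible. Put masses $m_k\propto2^{-k^2}$ at the points $(2^{-k},0,\dots,0)$, $k\ge1$. In a sample of size $n_k=\lceil1/m_k\rceil$, the $k$th point is unobserved with probability bounded away from zero. A bump of height $c2^{-k\beta}$ at this point, vanishing at the others, gives $R_{n_k}\ge c'2^{-kp\beta}/n_k$. Since $\theta>1$, it follows that $n_k^\theta R_{n_k}\to\infty$.

\section{Quantized estimators and their efficiency}\label{s4}

\subsection{A nearly efficient estimator}

Dividing the responses by $L$, we may take $L=1$. The tuning parameters are $\eta\in(0,1/2)$, $A\ge1$, an integer $k$, a compact interval $\mathcal S\subset(0,\infty)$, and a bounded continuous function $\Psi:\R^{k^d}\times\mathcal S\times I\to\R$. Steps (S1)--(S2) use the first $n_1=\lceil\eta n\rceil$ observations, and (S3) uses the other $n_2=n-n_1$. For $j\ge0$, let $Q_j(x)$ be the dyadic cube of side $\ell_j=2^{-j}$ that contains $x$, and put $t_j=(\sqrt d\,\ell_j)^\beta$.

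\begin{itemize}
\item[(S1)] \emph{Quantization.} Let $N_Q$ be the number of covariates in $Q$, and let $j^*(x)$ be the smallest $j\ge0$ with $N_{Q_j(x)}\ell_j^{2\beta}\le A$. The cubes $Q_{j^*(x)}(x)$ form a partition, of the kind used by \citet{BS}.

\item[(S2)] \emph{Pilot fit.} Let $\Pi_0\subset\Pi$ consist of the polynomials with rational coefficients. For a dyadic cube $Q$ of level $j$, let $\mathcal B_Q$ be the family of sets $\{x\in Q:T(x)>4t_j\}$, $T\in\Pi_0$. Let $\widehat T_Q$ be the first minimizer, in a fixed enumeration of $\Pi_0$, of the finitely-valued criterion
\[
\Delta(T)=\max_{B\in\mathcal B_Q}\max\Big\{\sum_{X_i\in B}\big(\alpha-\ind{Y_i\le T(X_i)+2t_j}\big),\ \sum_{X_i\in B}\big(\ind{Y_i\le T(X_i)-2t_j}-\alpha\big)\Big\}.
\]
Start from $\mathcal I_{-1}(x)=[-M,M]$. Recursively, let $\mathcal I_j(x)$ be the closed interval of radius $5t_j$ centered at the projection of $\widehat T_{Q_j(x)}(x)$ onto $\mathcal I_{j-1}(x)$.

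\item[(S3)] \emph{Sample quantiles and denoising.} Divide each cell $Q=z+\ell I$ from (S1) into $k^d$ equal cubes. Let $\widehat Z$ be the vector of sample $\alpha$-quantiles, in these cubes, of the residuals $\ell^{-\beta}(Y_i-\widehat T_Q(X_i))$. Let $N'$ be the number of these residuals in $Q$, and $N''$ the number of them that lie in $(-1,1]$. Put $\widehat\varphi=N''/(2\ell^\beta N')$, and let $\widehat s$ be the projection of $N'\ell^{2\beta}\widehat\varphi^2/(\alpha(1-\alpha))$ onto $\mathcal S$. Statistics of empty samples are set to zero. For $x\in Q$, let
\[
\widetilde q(x)=\widehat T_Q(x)+\ell^\beta\,\Psi\big(\widehat Z,\widehat s,(x-z)/\ell\big).
\]
The estimator $\widehat q_n(x)$ is the projection of $\widetilde q(x)$ onto $\mathcal I_{j^*(x)}(x)$.
\end{itemize}

\begin{theorem}\label{upper}
Let $\beta>0$, $1\le p<2+d/\beta$ and $\delta>0$. The tuning parameters can be chosen, depending only on $\delta,\alpha,p,\beta,d,L,M,\kappa,\varphi_-,\varphi_+$, so that under Assumption (A),
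\[
\limsup_{n\to\infty}n^\theta R_n(\widehat q_n)\le(1+\delta)\,K_{p,\beta,d}\,L^{p-2\theta}\int\sigma^{2\theta}f^{1-\theta}
\]
for every $\varphi$ and every design that satisfies (B)(i).
\end{theorem}

Near a typical point $x$ with $f(x)>0$, the cells in (S1) have side of order $(nf(x))^{-1/D}$. Their dependence on $f$ is that of an $L_{2\beta}$-optimal grid, whatever the loss exponent $p$.

\subsection{Cellwise sample quantiles}

Theorem~\ref{mainth} provides a benchmark for estimators that stop after computing sample quantiles.

\begin{theorem}\label{cellwise}
Let $p=2$, $\beta=1$ and let $\sigma$ be constant. Assume (A), $\int f>0$ and $L\sup_{x\in S_X}|x|<M$. For each $n$, take any nonrandom finite Borel partition of $\R^d$. Let $\bar q_n$ be the sample $\alpha$-quantile of the responses in each cell, and zero in empty cells. Then
\[
\liminf_{n\to\infty}\frac{R_n(\bar q_n)}{R_n}\ge\frac{c_\theta(J_{2,d}/d)^{1-\theta}}{K_{2,1,d}}.
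\]
The right-hand side is at least $(3\pi^2/4)^{1/3}>1.94$ for $d=1$, and is equivalent to $d/e^2$ as $d\to\infty$.
\end{theorem}

This covers the estimator of \citet{CPS} when it is based on an optimal grid, of any size and any order. It does not cover grids computed from the same sample.

\section{Final comments}\label{s5}

The results support one part of the case for quantization: the dependence of the minimax risk on the design is exactly that of the optimal quantization error. They also show that choosing the cells well is not enough. In the setting of Theorem~\ref{cellwise}, reporting a sample quantile in each cell loses a factor that grows at least linearly with the dimension.

Several questions remain. The function $\Psi$ comes from an existence argument, so Theorem~\ref{upper} does not provide a practical algorithm, and the estimator uses $\beta$ and $L$. We do not know $K$ in closed form for any fixed $d$. Finally, Assumption (B)(ii) is used only in the lower bound, to keep $L|G_*|$ below $M$. It could be dropped if one could take $G_*=0$ for integer $\beta\ge2$ as well.

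\appendix

\section{Proofs of Section~\ref{s2}}

Write $\|\cdot\|_\infty$ for the supremum norm on $I$, and put $\Sigma(h,\gamma)=\{g\in\Sigma:\|g-h\|_\infty\le\gamma\}$. For $Q=z+\ell I$, let $g_Q(v)=\ell^{-\beta}g(z+\ell v)$, so that $[g_Q]=[g]$, and let $\mathcal G_Q=\{g_Q:g\in\mathcal G\}$. The partition of $I$ into $k^d$ equal cubes is denoted by $\mathcal C_k$. Since the loss is convex, allowing randomized estimators does not change minimax risks. The first lemma collects standard facts; for renormalization arguments of this kind, see \citet{DL}.

\begin{lemma}\label{facts}
(i) The function $s^{-\theta}r(\mathcal G,s)$ is nonincreasing. Also $r(\mathcal G+h,s)=r(\mathcal G,s)$ for continuous $h$, and $r(c\mathcal G,s)=c^{p-2\theta}r(\mathcal G,c^2s)$ for $c>0$.

(ii) If $\mathcal G$ is uniformly bounded on $I$, its minimax risk is the supremum of the Bayes risks of finitely supported priors.

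(iii) We have $r(\mathcal G,k^Ds)\le k^{-d}\sum_{Q\in\mathcal C_k}r(\mathcal G_Q,s)$. Equality holds if $\mathcal G$ is uniformly bounded on $I$ and is a product, meaning that the restrictions of its members to the cubes of $\mathcal C_k$ can be chosen independently.
\end{lemma}

\begin{proof}
(i) Add noise to the observation, translate it, or rescale it.

(ii) We may restrict to estimators with the same bound as $\mathcal G$. They form a convex weakly compact subset of $L_2(\Prob_0\otimes dv)$, where $\Prob_0$ is the law of pure noise. On this set each risk is convex and lower semicontinuous, so the minimax theorem \citep{Sion} applies.

(iii) Observing $g$ on $Q$ with precision $k^Ds$ amounts to observing $g_Q$ on $I$ with precision $s$. The loss on $Q$ is $k^{-p\beta-d}$ times the rescaled loss, and $D\theta=p\beta$. Estimating separately on each cube gives the inequality. Product priors and (ii) give the converse.
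\end{proof}

\begin{proof}[Proof of Theorem~\ref{local}(i)]
Projecting the observation on $\Pi$ shows that $r(\Sigma,s)<\infty$. If $k^Ds_0\le s<(k+1)^Ds_0$, Lemma~\ref{facts} gives $r(\Sigma,s)\le(1+1/k)^{D\theta}r(\Sigma,s_0)$. Hence the limit exists and equals the infimum. Let $u\in C_c^\infty((0,1)^d)$ be a sufficiently small multiple of a nonzero bump. For every $k$, the functions with $g_Q=\pm u$ on $I$ for each $Q\in\mathcal C_k$, extended by zero, belong to $\Sigma$. Thus $r(\Sigma,k^D)\ge r(\{u,-u\},1)>0$.
\end{proof}

Part (ii) requires three lemmas. Call $h\in\Sigma$ \emph{hard} if
\[
\limsup_{s\to\infty}r(\Sigma(h,\gamma),s)=K\qquad\text{for every }\gamma>0.
\]
We first find a hard function and then simplify it. The cut-off and blow-up steps are modeled on arguments from the calculus of variations \citep{FM}.

\begin{lemma}\label{hard}
There is a hard function $g_0$. For every $k$ and $\gamma>0$, it satisfies
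\begin{equation}\label{pieces}
\limsup_{s\to\infty}k^{-d}\sum_{Q\in\mathcal C_k}r\big(\Sigma((g_0)_Q,\gamma),s\big)=K.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that no function is hard. The members of $\Sigma$ whose Taylor polynomial at $0$ vanishes form a compact set for $\|\cdot\|_\infty$. Hence there are $K'<K$ and finitely many $g_i\in\Sigma$ and $\gamma_i\in(0,1]$ with two properties: $\limsup_sr(\Sigma(g_i,\gamma_i),s)\le K'$ for each $i$, and every $g\in\Sigma$ satisfies $\|g-g_i-T\|_\infty<\gamma_i/2$ for some $i$ and some $T\in\Pi_0$. Put $\gamma=\min_i\gamma_i/4$.

By randomization, split \eqref{wn} into independent observations with precisions $\eta s$ and $(1-\eta)s$. Let $\widetilde g$ be the projection of the first on the piecewise polynomials of degree $m$ over $\mathcal C_k$. Fix $k$ so large that the bias is at most $\gamma/2$ in supremum norm for all $g\in\Sigma$. The stochastic term is $(\eta s)^{-1/2}$ times a fixed finite-dimensional Gaussian vector. So, uniformly in $g$ as $s\to\infty$, the variable $\|\widetilde g-g\|_\infty$ has bounded moments and exceeds $\gamma$ with probability $O(e^{-cs})$.

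Choose the first pair $(i,T)$ with $\|\widetilde g-g_i-T\|_\infty<3\gamma_i/4$, and output $\widetilde g$ if there is none. Otherwise subtract $T$ from the second observation, apply a nearly minimax estimator for $\Sigma(g_i,\gamma_i)$ with values within $\gamma_i$ of $g_i$, and add $T$ back. The output is always within $2$ of $\widetilde g$. When $\|\widetilde g-g\|_\infty\le\gamma$, a pair exists and $g-T\in\Sigma(g_i,\gamma_i)$. It follows that $K\le(1-\eta)^{-\theta}K'$, which is false for small $\eta$.

Finally, $g\in\Sigma(g_0,\gamma k^{-\beta})$ implies $g_Q\in\Sigma((g_0)_Q,\gamma)$. Lemma~\ref{facts}(iii) gives ``$\ge$'' in \eqref{pieces}, and Theorem~\ref{local}(i) gives ``$\le$''.
\end{proof}

\begin{lemma}\label{glue}
For every $\delta\in(0,1)$, there are $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$, and $\gamma\in(0,\delta]$, such that the following hold.

(i) For all large $s$, all $\mathcal G\subset\Sigma$ and all continuous $h$, we have $r(\chi(\mathcal G-h),s)\ge r(\mathcal G,s)-\delta$.

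(ii) Let $[G]\le\Lambda$ with $1\le\Lambda\le2$. For each $Q$ in a finite family of non-overlapping cubes, let $g^Q\in\Sigma(G_Q,\gamma)$. Let $\widetilde G$ equal $G$ outside these cubes, and define it inside by $\widetilde G_Q=G_Q+\chi(g^Q-G_Q)$ on $I$. Then $[\widetilde G]\le\Lambda+\delta$.
\end{lemma}

\begin{proof}
(i) Take an integer $j>2+2dK/\delta$, and $\chi$ equal to one on $[1/j,1-1/j]^d$. With an independent noise $W'$, the process
\[
\chi\,(dZ-h\,dv)+s^{-1/2}(1-\chi^2)^{1/2}\,dW'
\]
is an observation of $\chi(g-h)$ with precision $s$. Use it to estimate $g$ on the inner cube. On the remaining cubes of $\mathcal C_j$, use estimators for $\Sigma$. This gives
$r(\mathcal G,s)\le r(\chi(\mathcal G-h),s)+(2d/j)\,r(\Sigma,j^{-D}s)$,
and the last term is below $\delta$ for large $s$.

(ii) The function $u=g^Q-G_Q$ has $[u]\le3$ and $\|u\|_\infty\le\gamma$. By the Arzel\`a--Ascoli theorem, its derivatives of order at most $m$ are bounded on $I$ by a quantity $\zeta$ that depends only on $\gamma,\beta,d$ and tends to zero with $\gamma$. By Leibniz's rule, on $I$,
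\[
\nabla^m\widetilde G_Q=\nabla^mG_Q+\chi\nabla^mu+\mathcal E,
\]
where $\mathcal E$ and its first derivatives are $O(\zeta)$. For $v,w\in I$, write $\Delta h=h(v)-h(w)$. Then
\[
\Delta\nabla^m\widetilde G_Q=(1-\chi(v))\,\Delta\nabla^mG_Q+\chi(v)\,\Delta\nabla^mg^Q+(\Delta\chi)\nabla^mu(w)+\Delta\mathcal E .
\]
So the H\"older quotient of $\widetilde G$ at two points of the same cube is at most $\Lambda+C\zeta$.

Now let $x,y$ lie in no common cube. Either $\nabla^m(\widetilde G-G)(x)=0$, or $x$ is in the support of the cut-off of a cube of side $\ell$. In the latter case $|x-y|\ge c\ell$, so that
$\|\nabla^m(\widetilde G-G)(x)\|\le C\zeta\ell^{\beta-m}\le C'\zeta|x-y|^{\beta-m}$.
The same holds at $y$. The constants depend only on $\chi,\beta,d$, so it suffices to take $\gamma$ small.
\end{proof}

\begin{lemma}\label{flat}
If $\beta\in\{2,3,\dots\}$, some homogeneous polynomial of degree $\beta$ (possibly zero) is hard. For every other $\beta$, the zero function is hard.
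\end{lemma}

\begin{proof}
Let $\beta\ge2$ be an integer. By Rademacher's theorem, $\nabla^mg_0$ is differentiable at some interior point $x_0$ of $I$. Hence
\[
g_0(x)=T(x)+G_*(x-x_0)+o(|x-x_0|^\beta),
\]
with $T\in\Pi$ and $G_*$ a homogeneous polynomial of degree $\beta$. As a locally uniform limit of the functions $\ell^{-\beta}(g_0-T)(x_0+\ell\,\cdot)$, it belongs to $\Sigma$. Note that $(G_*)_Q-G_*\in\Pi$ for every cube $Q$. Given $\gamma>0$, it follows that for large $k$ and $x_0\in Q\in\mathcal C_k$, there is $T'\in\Pi$ with $\Sigma((g_0)_Q,\gamma)-T'\subset\Sigma(G_*,2\gamma)$. Each summand in \eqref{pieces} has upper limit at most $K$, hence exactly $K$. So $G_*$ is hard.

In the remaining cases, fix $\delta\in(0,1)$ and take $\chi,\gamma$ from Lemma~\ref{glue}. We claim that there are a function $G$, an integer $k$, and $h^Q\in\Sigma$ for $Q\in\mathcal C_k$, such that
\begin{equation}\label{claim}
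\begin{gathered}
{[G]}\le1+\delta,\qquad\|G\|_\infty\le\delta,\qquad\|G_Q-h^Q\|_\infty\le\gamma/2,\\
\limsup_{s\to\infty}k^{-d}\sum_Qr(\Sigma(h^Q,\gamma/2),s)=K.
\end{gathered}
\end{equation}

If $\beta=1$, let $\Phi(x)=({\rm dist}(x_i,2\mathbb Z))_{i\le d}$, a 1-Lipschitz map onto $I$. Take $G(x)=k^{-1}g_0(\Phi(kx))$ with $k$ large. On $I$, each $G_Q$ is the composition $h^Q$ of $g_0$ with a symmetry of $I$. This gives \eqref{claim}.

If $\beta$ is not an integer, let $\phi$ be a smooth probability density supported in the unit ball, and put $\phi_t=t^{-d}\phi(\cdot/t)$. Then $\nabla^m(g_0*\phi_t)$ has Lipschitz constant at most $Ct^{\beta-m-1}$, and it is within $t^{\beta-m}$ of $\nabla^mg_0$. So the H\"older quotient of $g_0-g_0*\phi_t$ at two points at distance $\varrho$ is at most
\[
1+C\min\{(\varrho/t)^{m+1-\beta},\,(t/\varrho)^{\beta-m}\}.
\]
Both exponents are positive. The sum of these minima over dyadic $t$ is therefore bounded uniformly in $\varrho$. Consequently
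\[
G=\frac1{j_0}\sum_{j=j_0+1}^{2j_0}(g_0-g_0*\phi_{2^{-j}})
\]
satisfies $[G]\le1+C/j_0$, and $\|G\|_\infty\to0$ as $j_0\to\infty$. Fix $j_0$ large. Since $G-g_0$ is smooth, $(G-g_0)_Q$ is within $O(k^{\beta-m-1})$ of some $T^Q\in\Pi$ on $I$, uniformly over $Q\in\mathcal C_k$. For large $k$, the choice $h^Q=(g_0)_Q+T^Q$ gives \eqref{claim}, by \eqref{pieces}.

Let $\mathcal G$ consist of all the functions $\widetilde G$ of Lemma~\ref{glue}(ii) with $g^Q\in\Sigma(h^Q,\gamma/2)$, $Q\in\mathcal C_k$. This is a product class, contained in $(1+2\delta)\Sigma(0,2\delta)$. Lemmas~\ref{facts}(iii) and~\ref{glue}(i) give $\limsup_sr(\mathcal G,s)\ge K-\delta$. Hence
\[
\limsup_{s\to\infty}r(\Sigma(0,2\delta),s)\ge(1+2\delta)^{-p}(K-\delta).
\]
The classes on the left shrink as $\delta\downarrow0$, so zero is hard.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{local}(ii)]
We may assume $\delta<1$. Let $G_*$ be the hard function of Lemma~\ref{flat}, and take $\chi,\gamma$ from Lemma~\ref{glue} with $\delta/2$ in place of $\delta$. The class $\mathcal U_0=\chi(\Sigma(G_*,\gamma)-G_*)$ has $r(\mathcal U_0,s_0)>K-\delta$ for some $s_0$. Lemma~\ref{facts}(ii) provides a finite $\mathcal U\subset\mathcal U_0$ and the prior. If the function assigned to a cube $Q$ is $\chi(g-G_*)$, put $g^Q=g+(G_*)_Q-G_*$. This belongs to $\Sigma((G_*)_Q,\gamma)$, because $(G_*)_Q-G_*\in\Pi$. Lemma~\ref{glue}(ii) with $G=G_*$ gives \eqref{gluable}.
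\end{proof}

\begin{proof}[Proof of Theorem~\ref{highd}]
By scaling, $r(\Sigma,\ell^D)$ is the minimax risk per unit volume for 1-Lipschitz functions on $[0,\ell]^d$, observed with precision one. We let $\ell\to\infty$ with $d$ fixed. Put $\varrho_d=2\pi\omega_d^{-1/d}$. By Stirling's formula, $\varrho_d^{-2}\sim e/(2\pi d)$.

\emph{Upper bound.} In the cosine basis, with frequencies $\xi\in(\pi/\ell)\{0,1,\dots\}^d$, we have $\sum|\xi|^2g_\xi^2=\int|\nabla g|^2\le\ell^d$. Pinsker's weights $(1-|\xi|/\varrho)_+$ therefore give
\[
K\le\varrho^{-2}+(2\pi)^{-d}\int_{\R^d}(1-|\xi|/\varrho)_+^2\,d\xi=\varrho^{-2}+\frac{2(\varrho/\varrho_d)^d}{(d+1)(d+2)}.
\]
Minimizing over $\varrho$ yields \eqref{pinsker}, whose right-hand side is equivalent to $\varrho_d^{-2}$.

\emph{Lower bound.} Let $\Xi=\{\xi\in(2\pi/\ell)\mathbb Z^d:|\xi|\le\varrho_d\}$, so that $\#\Xi\sim\ell^d$. Let $G$ be the centered Gaussian trigonometric polynomial with
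\[
\E[G(x)G(y)]=\frac1{\varrho_d^2\,\#\Xi}\sum_{\xi\in\Xi}\cos(\xi\cdot(x-y)).
\]
The symmetries of $\Xi$ give $\E(G(x)-G(y))^2\le|x-y|^2/d$. Let $\bar G$ be $G$ truncated to $[-h,h]$, with $h=d^{1/8}/\varrho_d$, and put
\[
g(x)=\inf_{y\in\R^d}\{\bar G(y)+|x-y|\}.
\]
Then $g$ is 1-Lipschitz, $|g|\le h$, and
\[
0\le\bar G(x)-g(x)\le\sup_{|z|\le2h}\{G(x)-G(x+z)-|z|\}.
\]
By the Sudakov--Fernique inequality \citep[Theorem 2.2.3]{AT}, if two bounded Gaussian processes have the same mean function, and the first has smaller mean square increments, then it has the smaller expected supremum. We compare with $z\mapsto d^{-1/2}\zeta\cdot z-|z|$, where $\zeta$ is standard normal in $\R^d$. Since $\E|\zeta|\le\sqrt d$ and ${\rm Var}|\zeta|\le1$, we obtain
\[
\E[\bar G(x)-g(x)]\le2h\,\E(d^{-1/2}|\zeta|-1)_+\le2hd^{-1/2}.
\]
As $\bar G-g\le2h$, it follows that, for all $x$ and $\ell$,
\begin{equation}\label{close}
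\varrho_d^2\,\E(G(x)-g(x))^2\le2\,\E(|\zeta_1|-d^{1/8})_+^2+8d^{-1/4}=:\delta_d^2,\qquad\delta_d\to0.
\end{equation}

Use the law of $g$ as a prior. The mutual information between $G$ and the observation is at most the mean Kullback--Leibler divergence from pure noise, which is $\frac12\E\int g^2\le\ell^dh^2/2$. In an orthonormal basis, $G$ has $\#\Xi$ i.i.d.\ Gaussian coordinates, with total variance $\ell^d\varrho_d^{-2}$. The Gaussian rate-distortion bound \citep[Chapter 10]{CT} shows that every estimator satisfies
\[
\ell^{-d}\,\E\int_{[0,\ell]^d}(\widehat g-G)^2\ge\varrho_d^{-2}\exp(-\ell^dh^2/\#\Xi).
\]
By \eqref{close} and the triangle inequality, letting $\ell\to\infty$ gives $\varrho_d\sqrt K\ge e^{-h^2/2}-\delta_d$. The right-hand side tends to one as $d\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{mainth}}

The upper bound follows from Theorem~\ref{upper}, which is proved in Appendix~\ref{appC}. Here we prove the lower bound.

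For a half-open cube $Q=z+\ell I$, let $\mu_Q(B)=\ell^{-d}P_X(z+\ell B)$, $B\subset[0,1)^d$. Call $x$ \emph{regular} if, as cubes $Q\ni x$ shrink,
\begin{equation}\label{regular}
\mu_Q\to f(x)\,dv\ \text{ in total variation},\qquad\int|\varphi(z+\ell v)-\varphi(x)|\,\mu_Q(dv)\to0.
\end{equation}
By the differentiation theorem for measures, Lebesgue-almost every $x$ is regular.

Fix $\delta>0$, take $\mathcal U$, $s_0$ and the prior $\varpi$ from Theorem~\ref{local}(ii), and put $L'=L/(1+\delta)$. Let the errors have density \eqref{laplace}. Let $a(\cdot)$ be a step function, equal to a positive constant on each of finitely many disjoint cubes and zero elsewhere. Divide each of these cubes into equal cubes $Q$, whose side $\ell=\ell_Q$ is such that $n\ell^D$ converges to the corresponding value of $a$. With independent $u^Q\sim\varpi$, set
\[
q_\alpha=L'\Big(G_*+\sum_Q\ell_Q^\beta\,u^Q\Big(\frac{\cdot-z_Q}{\ell_Q}\Big)\Big).
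\]
By \eqref{gluable}, the bound $|G_*(x)|\le|x|^\beta$ and (B)(ii), this satisfies (A)(i) for large $n$.

Let $\E_0$ refer to the model with $q_\alpha=L'G_*$. Relative to it, the log-likelihood ratio of the perturbation $u$ on $Q$ is
\[
\Lambda_Q(u)=\sum_{X_i\in Q}\frac{\varphi(X_i)}{\alpha(1-\alpha)}\{\rho_\alpha(\varepsilon_i)-\rho_\alpha(\varepsilon_i-h_i)\},\qquad h_i=L'\ell^\beta u\Big(\frac{X_i-z_Q}\ell\Big).
\]
Given the covariates, the likelihood ratios of different cubes are independent and have mean one. The Bayes risk is therefore $\sum_QL'^p\ell_Q^{p\beta+d}b_Q$, where
\[
b_Q=\E_0\int\Phi(v,\Lambda_Q)\,\mu_Q(dv),\qquad
\Phi(v,\Lambda)=\min_{y\in\R}\sum_{u\in\mathcal U}\varpi(u)e^{\Lambda(u)}|y-u(v)|^p.
\]
The function $\Phi$ is continuous and nonnegative.

Let $x$ be regular with $a(x)f(x)>0$, and let $Q$ be the cube that contains it. The identity of \citet{Kni} reads, almost surely,
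\[
\rho_\alpha(\varepsilon)-\rho_\alpha(\varepsilon-h)=h(\alpha-\ind{\varepsilon\le0})-\int_0^h(\ind{\varepsilon\le t}-\ind{\varepsilon\le0})\,dt .
\]
Given $X$, the integral has mean $\varphi(X)h^2/2+O(|h|^3)$ and second moment $O(|h|^3)$. Since $n\ell^{d+3\beta}\to0$, \eqref{regular} and Lindeberg's theorem show that, jointly over $u\in\mathcal U$,
\[
\Lambda_Q(u)\ \Rightarrow\ \Lambda^s(u):=\sqrt s\int_Iu\,dW-\frac s2\int_Iu^2,\qquad s=\frac{a(x)L'^2f(x)}{\sigma^2(x)}.
\]
Now $b(s)=\E\int_I\Phi(v,\Lambda^s)\,dv$, and this is lower semicontinuous in $s$ by Fatou's lemma. Truncating $\Phi$ and using \eqref{regular}, we obtain $\liminf_nb_Q\ge f(x)b(s)$. Writing the sum over $Q$ as an integral and applying Fatou's lemma gives
\[
\liminf_{n\to\infty}n^\theta R_n\ge L'^p\int_{\{af>0\}}a^\theta\,b\big(aL'^2f/\sigma^2\big)\,f .
\]
Take step functions $a$ that converge almost everywhere on $\{f>0\}$ to $s_0\sigma^2/(L'^2f)$. Fatou's lemma once more gives
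\[
\liminf_{n\to\infty}n^\theta R_n\ge L'^{p-2\theta}s_0^\theta b(s_0)\int\sigma^{2\theta}f^{1-\theta}.
\]
Since $s_0^\theta b(s_0)\ge K-\delta$, it remains to let $\delta\downarrow0$.\qed

\section{Proofs of Section~\ref{s4}}\label{appC}

Theorem~\ref{upper} requires two lemmas. We take $L=1$ until its proof is complete. Put $\tau=(1-\theta)/2$ and $\psi(u)=\min(u,u^\tau)$. The constants $c,C$ depend only on $\alpha,p,\beta,d,M,\kappa,\varphi_\pm$. For a dyadic cube $Q$ of level $j$, let
\[
B_Q=\{x\in Q:|\widehat T_Q(x)-q_\alpha(x)|>5t_j\}
\]
be the set where the pilot fit fails.

\begin{lemma}\label{pilot}
Under Assumption (A), for every design and every dyadic cube $Q$ of side $\ell\le1$,
\[
\E\,P_X(B_Q)\le\frac{C\,\psi(u)}{n_1\ell^{2\beta}},\qquad u=n_1\ell^{2\beta}P_X(Q).
\]
\end{lemma}

\begin{proof}
The bound is trivial for $u\le1$, so let $u>1$. Write $t=(\sqrt d\,\ell)^\beta$, and put $\xi_i^+=\ind{\varepsilon_i\le t}-\alpha$ and $\xi_i^-=\alpha-\ind{\varepsilon_i\le-t}$. By (A)(ii), the monotonicity of $F$ and $t\le d^{\beta/2}$, we have $\E[\xi_i^\pm|X_i]\ge ct$. Define
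\[
U=\max_\pm\sup_{B\in\mathcal B_Q}\Big\{\frac{ct}2n_1P_X(B)-\sum_{X_i\in B}\xi_i^\pm\Big\}.
\]
Taylor expansion at the center of $Q$ provides $T\in\Pi_0$ with $|T-q_\alpha|\le t$ on $Q$. The two sums in $\Delta(T)$ are at most $-\sum_B\xi_i^+$ and $-\sum_B\xi_i^-$. Hence $\Delta(\widehat T_Q)\le\Delta(T)\le U$.

On the set $B^+=Q\cap\{\widehat T_Q-T>4t\}\in\mathcal B_Q$, we have $\widehat T_Q-2t\ge q_\alpha+t$. Thus
\[
U\ge\Delta(\widehat T_Q)\ge\sum_{X_i\in B^+}\xi_i^+\ge\frac{ct}2n_1P_X(B^+)-U.
\]
The same argument with $\xi^-$ applies to $B^-=Q\cap\{T-\widehat T_Q>4t\}$. Since $B_Q\subset B^+\cup B^-$, we get $P_X(B_Q)\le8U/(ctn_1)$.

To bound $\E U$, let $W(v)$ be the supremum of $|\sum_B\xi_i^\pm-\E\sum_B\xi_i^\pm|$ over both signs and all $B\in\mathcal B_Q$ with $P_X(B)\le v$. The family $\mathcal B_Q$ is countable and has VC dimension at most $\dim\Pi$. The summands have envelope $\mathbb I_Q$ and second moment at most $v$. For $0<v\le P_X(Q)$, the local maximal inequality for VC-type classes \citep[Corollary 5.1]{CCK} states that
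\[
\E W(v)\le C\Big\{\sqrt{n_1v\log(eP_X(Q)/v)}+\log(eP_X(Q)/v)\Big\}.
\]
As the summands are bounded, the Hoffmann-J{\o}rgensen inequality \citep[Proposition A.1.6]{VW} gives $\E W(v)^2\le C\{(\E W(v))^2+1\}$. If $P_X(Q)/u\le v\le P_X(Q)$, then $n_1v\ge1$, and so $\E W(v)^2\le Cn_1v\log^2(eu)$.

Let $v_i=2^{-i}P_X(Q)$ for $0\le i\le i_0=\lfloor\log_2u\rfloor$. If $v_i/2<P_X(B)\le v_i$, the expression in braces in $U$ is at most
\[
W(v_i)-ctn_1v_i/4\le W(v_i)^2/(ctn_1v_i).
\]
If $P_X(B)\le v_{i_0}$, it is at most $W(v_{i_0})$, and $n_1v_{i_0}\le C/t^2$. Summing over $i$ gives $\E U\le Ct^{-1}\log^3(eu)\le Ct^{-1}u^\tau$.
\end{proof}

\begin{lemma}\label{rule}
Let $H>0$, and let $\mathcal S\subset(0,\infty)$ be a compact interval on which $r(\Sigma,s)<K'$. There are $k$ and a continuous $\Psi:\R^{k^d}\times\mathcal S\times I\to[-H,H]$ such that
\[
\E\int_I|\Psi(Z^k,s,v)-g(v)|^p\,dv\le K's^{-\theta}\qquad\text{for all }g\in\Sigma(0,H),\ s\in\mathcal S.
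\]
Here $Z^k$ has independent components $\mathcal N(k^d\int_Sg,\ k^d/s)$, indexed by $S\in\mathcal C_k$.
\end{lemma}

\begin{proof}
The vector $Z^k$ consists of the averages of \eqref{wn} over the cubes of $\mathcal C_k$. Fix $s$, and take an estimator bounded by $H$ whose maximal risk over $\Sigma(0,H)$ is less than $K's^{-\theta}$. Dyadic averages generate the $\sigma$-field of the observation. Hence this estimator is a limit in $L_2(\Prob_0\otimes dv)$ of continuous functions of $(Z^k,v)$ bounded by $H$, with $k$ a power of two. The likelihood ratios have second moment at most $e^{sH^2}$ under $\Prob_0$, so the risks converge uniformly in $g$. This gives a continuous rule that satisfies the strict inequality at $s$.

The law of $Z^k$ is continuous in $s$ for total variation, uniformly in $g$, so the same rule works in a neighborhood of $s$. Cover $\mathcal S$ by finitely many such neighborhoods, and regard all the rules as functions of the finest vector $Z^k$. Combine them by a continuous partition of unity in $s$. Convexity of the loss preserves the bound.
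\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
\emph{Step 1: decomposition by levels.} Let $x\in S_X$. Projection onto an interval that contains $q_\alpha(x)$ cannot increase the distance to $q_\alpha(x)$. By induction, $q_\alpha(x)\in\mathcal I_j(x)$ as long as $x\notin B_{Q_i(x)}$ for all $i\le j$. If $j\le j^*(x)$ is the first level with $x\in B_{Q_j(x)}$, then $|\widehat q_n(x)-q_\alpha(x)|\le Ct_j$, because the radii of the intervals decrease geometrically. If there is no such level, the error is at most $\min(|\widetilde q(x)-q_\alpha(x)|,10t_{j^*(x)})$.

The events $\{j^*(x)=j\}$ and $\{j^*(x)\ge j\}$ depend on $x$ only through $Q_j(x)$. Therefore
\begin{equation}\label{decomp}
n^\theta R_n(\widehat q_n)\le\int_{\R^d}\sum_{j\ge0}\{e_j(x)+Ce_j'(x)\}\,dx,
\end{equation}
where
\begin{align*}
e_j(x)&=n^\theta\ell_j^{-d}\sup_{q_\alpha,F}\E\Big[\ind{j^*(x)=j}\int_{Q_j(x)}\min(|\widetilde q-q_\alpha|,10t_j)^p\,dP_X\Big],\\
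e'_j(x)&=n^\theta\ell_j^{-d}t_j^p\sup_{q_\alpha,F}\E\big[\ind{j^*(x)\ge j}P_X(B_{Q_j(x)})\big].
\end{align*}

\emph{Step 2: domination.} Put $a_j=n_1\ell_j^D$, $f_j(x)=\ell_j^{-d}P_X(Q_j(x))$ and $f^*=\sup_{j\ge0}f_j$. With $u$ as in Lemma~\ref{pilot}, Chebyshev's inequality gives $\Prob[N_Q\ell^{2\beta}\le A]\le4/u$ whenever $u\ge2A$. Together with that lemma, this yields
\begin{equation}\label{dom}
e_j'\le C\eta^{-\theta}a_j^{\theta-1}\psi(a_jf_j),\qquad e_j\le CA\eta^{-\theta}a_j^{\theta-1}\psi(a_jf_j).
\end{equation}
The sequence $(a_j)$ is geometric, so for $y>0$,
\begin{equation}\label{geom}
\sum_ja_j^{\theta-1}\psi(a_jy)=y^{1-\theta}\sum_j\min\{(a_jy)^\theta,(a_jy)^{-\tau}\}\le Cy^{1-\theta}.
\end{equation}
The integrand in \eqref{decomp} is thus at most $CA\eta^{-\theta}(f^*)^{1-\theta}$. In a dyadic unit cube $Q$, the set $\{f^*>y\}$ has Lebesgue measure at most $\min(1,P_X(Q)/y)$. Hence $\int_Q(f^*)^{1-\theta}\le P_X(Q)^{1-\theta}/\theta$, and $(f^*)^{1-\theta}$ is integrable by (B)(i). By the reverse Fatou lemma, it suffices to bound the upper limit of the integrand at each regular point $x$.

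If $f(x)=0$, this limit is zero. Indeed, each fixed level contributes $o(1)$ by \eqref{dom}, and the levels $j\ge j_0$ contribute at most $CA\eta^{-\theta}\sup_{j\ge j_0}f_j(x)^{1-\theta}$.

\emph{Step 3: the relevant levels.} Let $x$ be regular with $f(x)>0$. By \eqref{dom}--\eqref{geom}, the levels with $a_j\notin[1/a_*,a_*]$ contribute an amount that tends to zero as $a_*\to\infty$, uniformly in $n$. Fix $a_*$ and consider the other levels, whose number is bounded.

For these levels and their parents, $N_{Q_j(x)}\ell_j^{2\beta}-a_jf(x)\to0$ in probability. Consequently $e_j+e_j'=o(1)$ if $a_jf(x)<2^{-D-1}A$, and $e_j=o(1)$ if $a_jf(x)>2A$. By \eqref{dom}, the sum of the $e_j'(x)$ over these levels is then at most
\begin{equation}\label{small}
C\eta^{-\theta}A^{-\tau}f(x)^{1-\theta}+o(1).
\end{equation}

It remains to study $e_j(x)$ when $2^{-D-1}A\le a_jf(x)\le2A$. Write $Q=Q_j(x)$ and $\ell=\ell_j$. The event $P_X(B_Q)>P_X(Q)/2$ contributes at most $2\cdot10^pe_j'(x)$, which is covered by \eqref{small}. Outside this event, \eqref{regular} shows that $Q\setminus B_Q$ has at least a third of the volume of $Q$ for large $n$. A member of $\Pi$ that is bounded by one on a third of a cube is bounded on the whole cube by a constant depending only on $m$ and $d$ \citep{BG}. Applying this to the difference between $\widehat T_Q$ and a Taylor polynomial of $q_\alpha$, we get
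\begin{equation}\label{good}
g_n:=(q_\alpha-\widehat T_Q)_Q\in\Sigma(0,H),\qquad H=H(\beta,d).
\end{equation}

For large $n$, the number $s_n=n_2\ell^Df(x)/\sigma^2(x)$ lies in
\[
\mathcal S=\frac{(1-\eta)A}{\eta\,\alpha(1-\alpha)}\,\big[2^{-D-2}\varphi_-^2,\ 4\varphi_+^2\big].
\]
We take $A$ so large that $r(\Sigma,s)<K':=(1+\eta)K$ on $\mathcal S$, and take $k,\Psi$ from Lemma~\ref{rule}.

\emph{Step 4: the Gaussian limit.} Condition on the first subsample, on the event that $j^*(x)=j$ and \eqref{good} holds. We claim that, uniformly in $g_n$ and $F$,
\begin{equation}\label{cond}
\E\int|\Psi(\widehat Z,\widehat s,v)-g_n(v)|^p\,\mu_Q(dv)\le f(x)K's_n^{-\theta}+o(1).
\end{equation}
By compactness, it suffices to consider sequences along which $g_n\to g\in\Sigma(0,H)$ uniformly on $I$ and $s_n\to s$, with $F$ allowed to depend on $n$. Let $V_i=(X_i-z_Q)/\ell$, where $i$ runs over the second subsample. With probability tending to one, each $S\in\mathcal C_k$ contains some $V_i$. In that case $\widehat Z_S\le y_S$ if and only if
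\[
\ell^\beta\sum_{V_i\in S}\big(\ind{\varepsilon_i\le\ell^\beta(y_S-g_n(V_i))}-\alpha\big)\ge0.
\]
By (A)(ii), \eqref{regular} and Lindeberg's theorem, these sums converge jointly to independent normal variables with means $s\sigma^2(x)\varphi(x)\int_S(y_S-g)$ and variances $s\sigma^2(x)\alpha(1-\alpha)k^{-d}$. Hence $\widehat Z\Rightarrow Z^k$.

The same assumptions give $\E N'\sim n_2\ell^df(x)$ and $\E N''\sim2\varphi(x)\ell^\beta\,\E N'$. Both counts are binomial with diverging means, so $\widehat s\to s$ in probability. Since $\Psi$ is bounded and continuous, \eqref{regular} and Lemma~\ref{rule} give \eqref{cond}.

Multiplying \eqref{cond} by $(n\ell^D)^\theta$, we find that the remaining part of $e_j(x)$ is at most
\[
\Prob[j^*(x)=j]\,(1-\eta)^{-\theta}K'\sigma(x)^{2\theta}f(x)^{1-\theta}+o(1).
\]
These probabilities do not depend on $(q_\alpha,F)$, and their sum is at most one. Letting $a_*\to\infty$, we conclude that
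\[
\limsup_{n\to\infty}\sum_j\{e_j(x)+Ce'_j(x)\}\le\Big\{\frac{1+\eta}{(1-\eta)^\theta}K\sigma(x)^{2\theta}+C\eta^{-\theta}A^{-\tau}\Big\}f(x)^{1-\theta}.
\]
Since $\sigma$ is bounded below, the theorem follows by choosing first $\eta$ small and then $A$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{cellwise}]
Take the errors \eqref{laplace}, and average the risk over the $2d$ functions $q_\alpha(x)=Lx_i\pm h$, where $h=M-L\sup_{S_X}|x|>0$. Let $S$ be a cell with positive mass $m_S$ and barycenter $\bar x_S$, containing $n_S$ covariates. The sample quantile is shift equivariant, and the location family \eqref{laplace} has Fisher information $\sigma^{-2}$. By the Cram\'er--Rao inequality, its variance given the covariates is at least $\sigma^2/n_S$ if $n_S\ge1$. If $n_S=0$, the averaged squared error in estimating the cell mean of $q_\alpha$ is at least $h^2$. Both bounds are at least $\sigma^2/(n_S+c_0)$, with $c_0=\sigma^2/h^2$. Jensen's inequality gives
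\[
R_n(\bar q_n)\ge\sum_S\Big\{\frac{L^2}d\int_S|x-\bar x_S|^2\,dP_X+\frac{\sigma^2m_S}{nm_S+c_0}\Big\}.
\]
Fix $y>0$, and let $N$ be the number of cells with $nm_S>y$. Form a grid from their barycenters and from a fixed $\gamma$-net of $S_X$ with $N_0$ points, where $L^2\gamma^2/d\le\sigma^2/(y+c_0)$. On each of the other cells, the second term in braces is at least $L^2/d$ times the quantization error of this grid on that cell. Therefore
\[
R_n(\bar q_n)\ge\frac{L^2}dV_{N+N_0,2}+\frac y{y+c_0}\,\frac{\sigma^2(N+N_0)}n-\frac{\sigma^2N_0}n.
\]
Apply \eqref{legendre} and Theorem~\ref{mainth}, and then let $y\to\infty$. The last assertions follow from Theorems~\ref{zador} and~\ref{highd}.
\end{proof}

\end{document}
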